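# Identifying a Functional Regression Model with Continuous-Time Hidden States Using a Single Anchor Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Motivated by the identifiability theorem of Yu, Wang and Shi for functional regression driven by a continuous-time hidden Markov chain, this paper gives a short and self-contained proof of that result. The original argument decomposes the distribution of three observations by a Kruskal-type theorem and then matches the state labels across the crossings of the regression curves. Neither step is needed. We cancel the Gaussian noise, fix the labels at one time where the curves take distinct values, and recover the curves at all other times from an invertible linear system. The proof uses only pairs of observations. It also identifies the noise variance and the initial distribution, and it applies to continuous curves that touch or partly coincide.

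**Keywords:** Continuous-time hidden Markov model, Identifiability, Label swapping, Nonlinear functional regression model

## 1 Introduction

Densely recorded signals often alternate between several regimes at unobserved times. To analyze gait recordings of this kind, Yu et al. (2025) introduced the functional regression model with varying structures (FRVS), in which a continuous-time Markov chain selects one of $M$ unknown curves and the selected curve is observed with Gaussian error. Their Theorem 1, the subject of this paper, states that this hidden Markov model (HMM) is identifiable up to label swapping when the curves are differentiable and no two are ever tangent.

Their proof has two main stages. The first writes the density of three observations as a mixture of products, checks linear independence of the factors, and applies a theorem of Allman et al. (2009) that rests on the uniqueness theorem of Kruskal (1977) for three-way arrays. This identifies the values of the curves away from their crossings, up to a permutation that depends on time. The second stage invokes the argument of Huang et al. (2013) for mixtures of regressions, which uses derivatives to carry the labels through each crossing.

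Our starting point is that the hidden chain already carries the labels. The matrix of joint probabilities of the states at any two positive times is invertible. Once the labels are fixed at one time, the values of the curves at any other time solve a nonsingular linear system, so no time-dependent permutation arises. The contributions are twofold. (1) We prove the theorem using only the uniqueness theorem for characteristic functions and elementary properties of the matrix exponential. (2) With the same proof, we weaken its hypotheses to continuity of the curves and their separation at a single time.

Section 2 sets out the model. Section 3 states the results and relates them to earlier work, Section 4 gives two examples, and Section 5 concludes. The complete proof is in Appendix A.

## 2 Nonlinear Functional Regression Model with Continuous-Time Hidden States

### 2.1 The Model

Let $\mathcal T\subset[0,\infty)$ be a nonempty set without isolated points, for example an interval. Times are nonnegative because the chain starts at $0$, and isolated points are excluded so that derivatives on $\mathcal T$ are defined. As in Yu et al. (2025), the mean structure is zero and the covariate is time:
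$$
y(t)=w(t)+\epsilon(t),\qquad w(t)=f_{z(t)}(t),\qquad t\in\mathcal T. \tag{1}
$$
Here $z(t)$, $t\ge0$, is a time-homogeneous Markov chain on $\{1,\dots,M\}$ with initial distribution $\boldsymbol\pi$ and transition rate matrix $\boldsymbol Q$. The errors at distinct times are independent $N(0,\sigma^2)$ variables, independent of the chain. The vector of curves $\boldsymbol f=(f_1,\dots,f_M)^T$ is continuous on $\mathcal T$.

The parameter is $\vartheta=(\boldsymbol\pi,\boldsymbol Q,\boldsymbol f,\sigma^2)$. For inference, Yu et al. place a Gaussian process prior on $\boldsymbol f$. In their identifiability theorem and its proof (their Appendix E), the curves are fixed unknown functions, and we treat them in the same way.

A tilde marks the quantities belonging to a second parameter $\tilde\vartheta$ with the same $M$. We call $\vartheta$ and $\tilde\vartheta$ *equivalent* if $(y(a),y(b))$ and $(\tilde y(a),\tilde y(b))$ have the same distribution for all distinct $a,b\in\mathcal T$. This holds in particular when all finite-dimensional distributions agree. We call $\vartheta$ *identifiable up to label swapping* if, for every equivalent $\tilde\vartheta$, there is one permutation $\tau$ of the states such that
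$$
\tilde\sigma^2=\sigma^2,\qquad \tilde\pi_m=\pi_{\tau(m)},\qquad \tilde q_{mh}=q_{\tau(m)\tau(h)},\qquad \tilde f_m(t)=f_{\tau(m)}(t)
$$
for all $m,h$ and all $t\in\mathcal T$.

### 2.2 Joint Distribution of Two Hidden States

Write $\boldsymbol p(t)$ for the distribution of $z(t)$, and $\boldsymbol J(a,b)$ for the matrix with entries $J_{mh}(a,b)=\Pr(z(a)=m,\,z(b)=h)$. For $a\le b$,
$$
\boldsymbol p(a)^T=\boldsymbol\pi^T\exp[\boldsymbol Qa],\qquad
\boldsymbol J(a,b)=\operatorname{diag}(\boldsymbol p(a))\exp[\boldsymbol Q(b-a)]=\boldsymbol J(b,a)^T. \tag{2}
$$

Suppose that $\boldsymbol Q$ is irreducible. Choose $c$ so that $\boldsymbol Q+c\boldsymbol I$ has nonnegative entries. By irreducibility, each entry is positive in some power of this matrix. Hence all entries of
$$
\exp[\boldsymbol Qt]=e^{-ct}\sum_{k\ge0}\frac{t^k}{k!}(\boldsymbol Q+c\boldsymbol I)^k
$$
are positive for $t>0$. Since a matrix exponential is invertible, Equation (2) gives
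$$
p_m(a)>0\ \text{ for every } m,\quad\text{and}\quad \boldsymbol J(a,b)\text{ is invertible},\qquad\text{for all } a,b>0. \tag{3}
$$

## 3 Theoretical Results

### 3.1 Model Identifiability

Several ideas used below come from work on discrete-time HMMs. Leroux (1992) identifies a parametric HMM by first recovering the joint distribution of the hidden emission parameters, using Teicher (1967). Our removal of the noise is an elementary instance of that reduction. Gassiat and Rousseau (2016) identify translation HMMs from the characteristic function of two observations, assuming that the joint probability matrix of two states is nonsingular. Pham et al. (2026, Corollary D.10) also obtain identifiability from two observations, for Gaussian emissions with known covariance. In these three works the emission distributions are constant in time.

For time-varying emissions, Touron (2018) identifies seasonal HMMs up to a separate permutation at each time. Lehéricy and Touron (2021) prove consistency of maximum likelihood for polynomial trends. Their assumptions include an invertible transition matrix and emission densities that are distinct at one time, a discrete-time precedent for the anchor condition in Section 3.2. Finally, recovering the conditional means of one observation from its cross-moments with another is a familiar device in the method of moments; see Anandkumar et al. (2012).

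The result to be proved is the following.

**Theorem 1** (Yu et al. 2025, Theorem 1). *Let $M$ be known and let $\boldsymbol Q$ be irreducible. Suppose that $f_1,\dots,f_M$ are differentiable on $\mathcal T$ and that*
$$
|f_m(t)-f_h(t)|^2+|f_m'(t)-f_h'(t)|^2\ne0\qquad\text{for all } m\ne h \text{ and } t\in\mathcal T. \tag{4}
$$
*Then $\vartheta$ is identifiable up to label swapping.*

The original statement also lists aperiodicity, which we do not need to assume. The original proof takes $z(0)=1$ and gives the two competing parameters the same $\sigma^2$, a special case of the formulation above.

### 3.2 Identifiability from a Single Anchor Time

Call $s\in\mathcal T$ an *anchor time* if $s>0$ and $f_1(s),\dots,f_M(s)$ are distinct. We use condition (4) only to produce one such time, so the proof establishes a stronger statement.

**Theorem 2.** *Let $M$ be known and let $\boldsymbol Q$ be irreducible. If $f_1,\dots,f_M$ are continuous and have an anchor time, then $\vartheta$ is identifiable up to label swapping.*

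Appendix A proves both theorems.

**Remark 1.** Irreducibility and separation are required only of $\vartheta$. The competing parameter may have any rate matrix and any continuous curves.

## 4 Examples

### 4.1 Tangent Curves

Let $\mathcal T=[0,1]$ and $M=2$, with $\boldsymbol\pi=(1/2,1/2)^T$ and $q_{12}=q_{21}=q>0$. Compare the curves
$$
f_1(t)=-f_2(t)=(t-\tfrac12)^2,\qquad \tilde f_1(t)=-\tilde f_2(t)=(t-\tfrac12)\,|t-\tfrac12|.
$$
Condition (4) fails at $t=1/2$. At every time the two systems have the same unordered set of value and slope pairs, so matching first derivatives cannot distinguish them. Theorem 2 still applies, with $s=1$. Indeed, for $a<1/2<b$, the moment
$$
\mathrm E[y(a)y(b)]=f_1(a)f_1(b)\,e^{-2q(b-a)}
$$
changes sign when $\boldsymbol f$ is replaced by $\tilde{\boldsymbol f}$.

### 4.2 Single Observations

Let $M=3$, $f_m(t)\equiv m$ and $z(0)=1$. Take $q_{12}=q_{13}=q_{21}=q_{31}=1$ and $q_{23}=q_{32}=q>0$. The hypotheses of Theorem 1 hold, and the forward equation gives
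$$
p_1(t)=\frac{1+2e^{-3t}}3,\qquad p_2(t)=p_3(t)=\frac{1-e^{-3t}}3 .
$$
The distribution of each $y(t)$ is therefore free of $q$. Thus the pairs in our definition of equivalence cannot be replaced by single observations.

## 5 Discussion

The proof relies on two features of the model. Gaussian noise can be cancelled from a characteristic function, which makes the three-way decomposition unnecessary. The transition matrices are invertible and are all determined by the behavior of the chain near one time, which makes the analysis of crossings unnecessary.

The argument also covers a vector-valued response with independent $N(0,\sigma_p^2)$ errors in its coordinates. Step 1 of Appendix A identifies each $\sigma_p^2$ separately, after which the noise cancels from the joint characteristic function. Step 2 uses disjoint balls in place of intervals, and Step 3 is applied to each coordinate.

Like the original theorem, these results concern what the distribution of the observations determines. Estimation from a single trajectory, including the consistency results of Yu et al. (2025), is a separate question that is not treated here.

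## Appendix A Proof of Identifiability

**Proof of Theorem 2.** Let $s$ be an anchor time for $\vartheta$, and let $\tilde\vartheta$ be equivalent to $\vartheta$.

*Step 1: Remove the noise.* Take distinct $a,b\in\mathcal T$, and let $\varphi$ and $\tilde\varphi$ be the characteristic functions of $(w(a),w(b))$ and $(\tilde w(a),\tilde w(b))$. Equivalence gives
$$
\varphi(\boldsymbol v)\,e^{-\sigma^2\|\boldsymbol v\|^2/2}=\tilde\varphi(\boldsymbol v)\,e^{-\tilde\sigma^2\|\boldsymbol v\|^2/2},\qquad \boldsymbol v\in\mathbb R^2.
$$
If $\tilde\sigma^2>\sigma^2$, then $(w(a),w(b))$ is distributed as $(\tilde w(a),\tilde w(b))$ plus an independent $N(\boldsymbol 0,(\tilde\sigma^2-\sigma^2)\boldsymbol I_2)$ vector, and so has a density. This is impossible, because it takes finitely many values. The case $\tilde\sigma^2<\sigma^2$ is symmetric. Thus $\tilde\sigma^2=\sigma^2$ and $\tilde\varphi=\varphi$, so that
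$$
(w(a),w(b))\overset{d}{=}(\tilde w(a),\tilde w(b))\qquad\text{for all } a,b\in\mathcal T, \tag{A1}
$$
where the case $a=b$ follows by taking marginals.

*Step 2: Identify the chain near the anchor.* By (3), $w(s)$ takes each of the $M$ distinct values $f_m(s)$ with positive probability. By (A1), so does $\tilde w(s)$, whose only possible values are $\tilde f_1(s),\dots,\tilde f_M(s)$. We may therefore relabel the states of $\tilde\vartheta$ so that $\tilde{\boldsymbol f}(s)=\boldsymbol f(s)$. It remains to show that $\tilde\vartheta=\vartheta$ under this labeling.

Choose disjoint open intervals $I_m\ni f_m(s)$. By continuity, $s$ has a neighborhood $U$ in $\mathcal T\cap(0,\infty)$ on which $f_m$ and $\tilde f_m$ both stay in $I_m$, for every $m$. For $t\in U$ we then have $z(t)=m$ exactly when $w(t)\in I_m$, and $\tilde z(t)=m$ exactly when $\tilde w(t)\in I_m$. Hence (A1) gives $\tilde{\boldsymbol p}(a)=\boldsymbol p(a)$ and $\tilde{\boldsymbol J}(a,b)=\boldsymbol J(a,b)$ for $a,b\in U$. Cancelling the invertible factor $\operatorname{diag}(\boldsymbol p(a))$ in (2) yields
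$$
\exp[\tilde{\boldsymbol Q}(b-a)]=\exp[\boldsymbol Q(b-a)]\qquad\text{for } a<b \text{ in } U.
$$
Since $s$ is not isolated, $b-a$ can be arbitrarily small. Subtracting $\boldsymbol I$, dividing by $b-a$ and letting $b-a\to0$ gives $\tilde{\boldsymbol Q}=\boldsymbol Q$. It follows that $\tilde{\boldsymbol\pi}^T=\boldsymbol p(s)^T\exp[-\boldsymbol Qs]=\boldsymbol\pi^T$. By (2), $\tilde{\boldsymbol J}=\boldsymbol J$ at all pairs of times.

*Step 3: Solve for the curves.* Let $t\in\mathcal T$ with $t>0$. Since $w(s)\in I_m$ exactly when $z(s)=m$,
$$
\mathrm E\big[\mathbb I(w(s)\in I_m)\,w(t)\big]=\sum_{h=1}^M J_{mh}(s,t)\,f_h(t),\qquad m=1,\dots,M,
$$
where $\mathbb I$ denotes the indicator. The same identity holds for $\tilde\vartheta$, with the same left-hand side by (A1) and the same matrix by Step 2. Therefore
$$
\boldsymbol J(s,t)\,\tilde{\boldsymbol f}(t)=\boldsymbol J(s,t)\,\boldsymbol f(t),
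$$
and (3) gives $\tilde{\boldsymbol f}(t)=\boldsymbol f(t)$. If $0\in\mathcal T$, equality at $0$ follows by continuity. $\square$

**Proof of Theorem 1.** Fix $t_0\in\mathcal T$. For $m\ne h$, the difference $d=f_m-f_h$ satisfies
$$
d(t)=d(t_0)+(t-t_0)\{d'(t_0)+o(1)\}\qquad\text{as } t\to t_0 .
$$
By (4), $d(t_0)$ and $d'(t_0)$ are not both zero, so $d(t)\ne0$ for all $t\ne t_0$ in $\mathcal T$ sufficiently close to $t_0$. There are finitely many pairs $(m,h)$ and $t_0$ is not isolated, so an anchor time exists. Theorem 2 now applies. $\square$
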